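# Proper and non-redundant refinement in description logics without a reasoner

Claude

*Autonomous unpublished manuscript*

**Abstract** Concept learners for expressive description logics call a reasoner to make sure that a refinement step changes the meaning of a concept. We ask whether this is necessary. For $\mathcal{ALC}$ with any fixed TBox, and for $\mathcal{ALCQ}$, it is not. We construct a set of concepts, decidable in polynomial time, which contains exactly one member of every equivalence class, and this member is at most polynomially longer than the shortest one. This gives a polynomial-time refinement operator which reaches every concept exactly once up to equivalence, although equivalence is PSpace-complete. For $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$, such an operator exists if and only if NExpTime = coNExpTime. We also analyse the polynomial-time versions of all five maximal property combinations of Lehmann and Hitzler, and design a proper polynomial-time operator for $\mathcal{ALC}$ which can follow every infinite strictly descending sequence of concepts.

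**Keywords** Description logics · Refinement operators · Canonical forms · Friedberg numberings · Computational complexity

## 1 Introduction and motivation

A top-down concept learner starts from $\top$ and specialises its hypotheses with a refinement operator. It wastes effort when a step leaves the meaning of a hypothesis unchanged, or when it reaches a hypothesis twice. Operators which avoid these defects are called *proper* and *non-redundant*.

Lehmann and Hitzler (2010) determined how these properties can be combined with finiteness and completeness in $\mathcal{ALC}$, $\mathcal{ALCQ}$, $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$. Their classification puts no bound on the cost of applying an operator. Cost enters informally when they design a concrete one. They give up non-redundancy, which seems beyond the reach of syntactic rules (their Sect. 5). They obtain properness through equivalence tests, taking the intractability of subsumption as evidence against a syntactic solution (their Sect. 5.3).

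This suggests a question which, to our knowledge, has not been studied. *Which property combinations remain possible if steps must be recognisable in polynomial time and concepts must be reached by chains of polynomial size?*

The answer depends on whether the complexity class of satisfiability is closed under complement. A simple case shows why. Satisfiability in $\mathcal{ALC}$ is PSpace-complete. So from $C$ we can compute, in polynomial time, a concept $\overline C$ which is satisfiable iff $C$ is not. Then $C\sqcup\overline C$ is always satisfiable, and it is equivalent to $C$ whenever $C$ is satisfiable. The concepts $\neg(C\sqcup\overline C)$ are therefore proper refinements of $\top$, and they cover every equivalence class other than that of $\top$. We never find out which case applies.

Our main result, Theorem 1, goes further and removes all semantic repetitions. It gives $\mathcal{ALC}$, and hence the modal logic K, a canonical form of polynomial size which is recognisable in polynomial time. It holds for every fixed TBox and uses no auxiliary symbols. For the logics underlying OWL, the same statement is equivalent to NExpTime = coNExpTime.

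Sections 2 and 3 contain the definitions, and Sect. 4 constructs the canonical forms. Section 5 analyses the property combinations and collects the results in Theorems 1 and 2. In Sect. 6 we design a proper operator with a deep search tree. Section 7 discusses limitations, Sect. 8 covers related work, and Sect. 9 concludes.

## 2 Description logics

We use the standard syntax and semantics, in the notation of Lehmann and Hitzler (2010). The sets $N_C$, $N_R$ and $N_I$ of concept, role and individual names are finite and fixed, and $N_R$ contains a role $r$.

Concepts are fully bracketed strings. The length of $C$ is $|C|$, and $<$ orders concepts first by length and then lexicographically. We write $C\oplus D$ for $(C\sqcap\neg D)\sqcup(\neg C\sqcap D)$. For a word $u=r_1\dots r_k$ of roles, $\exists u.C$ means $\exists r_1.\dots\exists r_k.C$.

A TBox $\mathcal T$ is fixed throughout, and polynomial bounds may depend on it. Models, satisfiability, $\sqsubseteq$, $\sqsubset$ and $\equiv$ all refer to $\mathcal T$. A *pointed model* is a model with a distinguished element. A concept is *large* if it subsumes infinitely many pairwise non-equivalent concepts. If $\top$ is not large, the search space is finite. Otherwise we consider two kinds of setting.

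- The *PSpace settings* are $\mathcal{ALC}$ with any general TBox for which $\top$ is large, and $\mathcal{ALCQ}$ with the empty TBox.
- The *OWL settings* are $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$ without axioms, with at least five role names and one individual name. As in OWL 2, the universal role does not occur in number restrictions.

A *constant formula* is a formula of the modal logic K built from $\top$ with Boolean connectives and $\Diamond$. If a constant formula $E$ is satisfiable, it holds at the root of a finite tree of height less than $|E|$. We use the following published results, where hardness refers to polynomial-time many-one reductions.

- **(F1)** Satisfiability of constant formulas is PSpace-complete (Chagrov and Rybakov 2003).
- **(F2)** Satisfiability of $\mathcal{ALCQ}$ concepts is in PSpace (Tobies 2001).
- **(F3)** Satisfiability in two-variable logic with counting is in NExpTime (Pratt-Hartmann 2005). By the standard translation, so is satisfiability in the OWL settings.
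- **(F4)** There is a finite set of tiles, with horizontal and vertical matching relations, for which the following problem is NExpTime-hard. Given a word $x$ of tiles, can the torus of side $2^{|x|+1}$ be tiled so that its first row begins with $x$? (Börger et al. 1997; Tobies 2000.)

## 3 Tractable refinement operators

An *operator* $\rho$ assigns to each concept $C$ a set $\rho(C)$ of concepts subsumed by $C$. We treat only these downward operators, since upward ones are dual. A *chain* is a sequence $C_0,\dots,C_k$ with $k\ge0$ and $C_{i+1}\in\rho(C_i)$. Its *size* is $\sum_i|C_i|$.

The operator is *finite* if every $\rho(C)$ is finite, and *proper* if $D\in\rho(C)$ implies $D\not\equiv C$. Two concepts are *weakly equal* if they differ only in the order of conjuncts and disjuncts. The operator is *redundant* if two chains with the same start end in weakly equal concepts, and one of them visits a concept which the other avoids.

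**Definition 1 (Properties with resource bounds)** An operator $\rho$ is

- *tractable* if the relation $D\in\rho(C)$ is decidable in polynomial time;
- *p-complete* if there is a polynomial $p$ such that, whenever $D\sqsubset C$, a chain of size at most $p(|C|+|D|)$ leads from $C$ to a concept equivalent to $D$;
- *weakly p-complete* if this holds for $C=\top$;
- *strongly non-redundant* if different chains with the same start never end in equivalent concepts.

Without the size bound, we obtain the usual notions of completeness. The bound prevents an operator from becoming tractable merely by attaching a long reasoner trace to each refinement. Strong non-redundancy implies non-redundancy. It also implies properness, because chains without steps are allowed.

**Definition 2 (Tractable canonical form)** A *tractable canonical form* is a set $\mathcal N$ of concepts, decidable in polynomial time, such that every concept $C$ is equivalent to exactly one member of $\mathcal N$, and this member has length polynomial in $|C|$.

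We need two coding devices. The first stores a binary word in a concept equivalent to $\top$:
$$\mathrm{pad}(\varepsilon)=\top,\qquad \mathrm{pad}(w0)=\forall r.\mathrm{pad}(w),\qquad \mathrm{pad}(w1)=\neg\neg\,\mathrm{pad}(w).$$

For the second, code each concept in binary, symbol by symbol and with an end marker, so that no code is a prefix of another. Let $b_1\dots b_{m(C)}$ be the code of $C$. The *label* $L_C$ is the conjunction, over $1\le j\le m(C)$, of $\Diamond^j\neg\Diamond\top$ if $b_j=1$ and of its negation if $b_j=0$. In a tree, $L_C$ prescribes which of the depths $1,\dots,m(C)$ contain a leaf. Labels of different concepts contradict each other.

## 4 Constructing canonical forms

### 4.1 Replacing repetitions by new concepts

Imagine listing all concepts in the order $<$. Whenever the meaning of a concept is already on the list, we alter the concept so that it acquires a new meaning. We cannot afford to test for repetition. Instead, we apply to every concept an alteration which has no effect unless that concept is a repetition.

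**Definition 3 (Tagging)** A *tagging* for a set $K$ of strings assigns a concept $J(x,C,n)$ to each string $x$, concept $C$ and number $n\ge1$. It is computable in time polynomial in $|x|+|C|+n$ and satisfies two conditions.

- **(T1)** If $x\notin K$, then $J(x,C,n)\equiv\bot$.
- **(T2)** If $x\in K$, there are two pointed models which disagree on $J(x,C,n)$, agree on all concepts of length at most $n$, and both falsify every $J(x',C',n')$ with $C'\neq C$.

Suppose we have a tagging and, for each concept $C$, a string $x(C)$ and a number $n(C)>|C|$. Put
$$f(C)=C\oplus J\bigl(x(C),C,n(C)\bigr).$$
Call $C$ *late* if there is a $C'<C$ such that

1. $C'\equiv C$, or
2. $n(C')\le|C|$ and $f(C')\equiv C$.

**Lemma 1 (Every class exactly once)** *Suppose that $x(C)\in K$ iff $C$ is late. Then $f$ maps different concepts to non-equivalent concepts, and every $D$ is equivalent to $f(C)$ for some $C\le D$.*

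*Proof* If $C$ is not late, then $f(C)\equiv C$ by (T1).

If $C$ is late, take the two pointed models from (T2). They agree on $C$, so they disagree on $f(C)$. For $C'<C$, they agree on $C'$ and falsify $J(x(C'),C',n(C'))$, so they agree on $f(C')$. This shows:

(∗) If $C$ is late, then $f(C)$ is equivalent neither to a concept of length at most $n(C)$ nor to any $f(C')$ with $C'<C$.

Assume $C'<C$ and $f(C')\equiv f(C)$. By (∗), $C$ is not late, so $f(C')\equiv C$. If $C'$ is not late, condition 1 holds. If $C'$ is late, then (∗) for $C'$ gives $n(C')<|C|$, and condition 2 holds. In both cases $C$ is late, a contradiction.

Given $D$, let $C$ be the least concept equivalent to it. If $C$ is not late, then $f(C)\equiv D$. Otherwise condition 2 must hold, and $f(C')\equiv D$ for some $C'<C$. □

The hypothesis of the lemma is circular, since lateness depends on $f$. We satisfy it by applying a program to its own code.

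**Proposition 1 (From taggings to canonical forms)** *Let $\mathcal C$ be PSpace or coNExpTime. If equivalence is in $\mathcal C$ and some $\mathcal C$-hard set $K$ has a tagging, then there is a tractable canonical form.*

*Proof* Let $e$ range over codes of deterministic Turing machines which have an output tape and make at least one step. Let $x_e(C)$ be the output of $e$ on input $(e,C)$. Let $n_e(C)$ be $|C|$ plus the number of steps taken, or $\infty$ if the machine diverges. These define a partial function $f_e$. Lateness is well defined for every $e$, because condition 2 uses $f_e(C')$ only when $n_e(C')\le|C|$. Put
$$V=\{(e,C)\mid C\text{ is late with respect to }x_e,n_e\}.$$

Given $e$, $C$ and $C'<C$, we can decide whether $n_e(C')\le|C|$ by simulating at most $|C|$ steps. If so, then $|x_e(C')|\le|C|$, and we can compute $f_e(C')$. All this takes time bounded by a single polynomial in $|e|+|C|$.

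Membership in $V$ is thus a disjunction of exponentially many equivalences, each generated in polynomial time. In polynomial space, we can test them one after another. In nondeterministic exponential time, we can verify that all of them fail. Hence $V\in\mathcal C$.

Now choose $e$ to be a machine computing a polynomial-time reduction from $V$ to $K$. Then $f_e$ is total and computable in polynomial time, and $x_e(C)\in K$ iff $C$ is late. By Lemma 1, the range $\mathcal N$ of $f_e$ contains exactly one member of each class, and its length is polynomially bounded as required. To decide $D\in\mathcal N$, read off $C$ from the shape $C\oplus J$ of $D$ and compare $D$ with $f_e(C)$. □

### 4.2 The PSpace settings

A TBox may constrain every symbol of the signature, so we first have to find room for a tagging in its models. In this subsection, $\sqcup$ and $\forall$ are treated as abbreviations.

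Let $\mathrm{cl}$ consist of $N_C$ and all subconcepts of $\mathcal T$. The *type* of an element is the set of members of $\mathrm{cl}$ which it satisfies. We consider only types which occur in models, and write $g$ for their number. A type $t$ also denotes the conjunction of its members and the negations of its non-members.

The *type graph* $G$ has the types as nodes. It has an $s$-edge from $t$ to $t'$ if $D\in t'$ implies $\exists s.D\in t$ for all $\exists s.D\in\mathrm{cl}$. A *typed graph* is a directed graph with roles on its edges and types on its nodes, such that

- every $s$-edge projects to an $s$-edge of $G$, and
- every node whose type contains $\exists s.D$ has an $s$-successor whose type contains $D$.

Every model is a typed graph, and so is $G$. Conversely, interpret the concept names in a typed graph according to the node labels. By induction on the members of $\mathrm{cl}$, each node then has the type it is labelled with. So every typed graph is a model.

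**Lemma 2 (Upper bound)** *Satisfiability is in PSpace in the PSpace settings.*

*Proof* For $\mathcal{ALCQ}$ this is (F2). For $\mathcal{ALC}$, the graph $G$ is a fixed table. We decide recursively whether some element of type $t$ satisfies a set $\Gamma$ of possibly negated subconcepts of the input.

Accept if $\Gamma$ is empty. Otherwise guess truth values for the outermost existential restrictions in $\Gamma$ which, with the concept names interpreted by $t$, make $\Gamma$ true. Let $\Gamma_s=\{\neg D\mid\exists s.D\text{ was guessed false}\}$.

- For each $\exists s.D$ guessed true, guess an $s$-successor $t'$ of $t$ in $G$ and recurse on $(t',\Gamma_s\cup\{D\})$.
- For each $\exists s.D\in t$, guess an $s$-successor $t'$ containing $D$ and recurse on $(t',\Gamma_s)$.

A model supplies successful guesses. Conversely, if all calls succeed, a new node of type $t$ placed above their models yields a typed graph in which that node satisfies $\Gamma$. The role depth drops with each call, so polynomial space suffices. Savitch's theorem removes the nondeterminism. □

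An $s$-edge from $t_1$ to $t_2$ is *optional* if $G$ remains a typed graph without it. If it is not optional, then $t_2$ is the only possible witness for some $\exists s.D\in t_1$. In that case every element of type $t_1$ has an $s$-successor of type $t_2$.

A type is *open* if it lies on a cycle of $G$ and has a path to the source of an optional edge. A *mark* for $C$ is a pair $(u,t)$, where $t$ is open and $u$ is a role word with $|C|\le|u|\le|C|+g$. The mark is *valid* if $C\sqcap\exists u.t$ is satisfiable.

**Lemma 3 (Existence of marks)** *In $\mathcal{ALC}$, every large concept has a valid mark.*

*Proof* Suppose $C$ has none, and let $n=|C|$. The *theory* of an element is the set of concepts it satisfies. Let $\Theta_i$ be the set of theories of elements reached, in any model, by a path of length $i$ from an instance of $C$.

Take such a path $d_0,\dots,d_{n+g}$. Two of $d_n,\dots,d_{n+g}$ have the same type $t$. This type lies on a cycle, and it is not open, since otherwise we would have a valid mark. So no optional edge can be reached from $t$, nor from the type of $d_{n+g}$.

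Mapping elements to their types is therefore a bisimulation between $G$ and the part of the model reachable from $d_{n+g}$. Hence the type of $d_{n+g}$ determines its theory, and $\Theta_{n+g}$ is finite.

The theory of an element is determined by its concept names and, for each role, the set of theories of its successors. By downward induction, $\Theta_0$ is finite. A concept $D\sqsubseteq C$ is determined up to equivalence by the members of $\Theta_0$ which contain it. Thus $C$ is not large. □

With the empty TBox, every type is open. Together with Lemma 3, this shows that every PSpace setting has an open type.

For each open type $t$, fix a cycle through $t$, with role word $\alpha$. Also fix a path of positive length, with role word $\beta$, from $t$ to a type $t_1$ which has an optional $s$-edge to a type $t_2$. Put $F=t_1\sqcap\neg\exists s.t_2$. Translate constant formulas $E$ into concepts $E^t$ by keeping $\top$ and the Boolean connectives and setting
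$$(\Diamond E)^t=\exists\alpha.\bigl((\exists\beta.F)\sqcap E^t\bigr).$$
In any model, this interprets $\Diamond$ by a binary relation. The translation therefore preserves unsatisfiability and valid implications.

For a finite tree $M$, build a model $\mathcal I_M$ as follows.

1. Give every node of $M$ the type $t$, and replace every edge by a path which copies the cycle.
2. Attach to every node of $M$ a new copy of the path from $t$ to $t_1$. Call its last element a *tip*.
3. Add a disjoint copy of $G$. Give each element from steps 1 and 2 the same edges into $G$ as its type has, but omit the $s$-edge to $t_2$ at the tips.

The omitted edge is optional, so $\mathcal I_M$ is a typed graph.

**Lemma 4 (Simulation of trees)** *A node of $M$ satisfies $E^t$ in $\mathcal I_M$ iff it satisfies $E$ in $M$. No node of $G$ satisfies any $(\Diamond E)^t$ in $\mathcal I_M$.*

*Proof* The concept $F$ holds exactly at the tips. The elements outside $G$ form a tree, and no edge leaves $G$. So $\exists\beta.F$ holds exactly at the $|\beta|$-th ancestors of tips, which are the nodes of $M$. Among these, the $\alpha$-successors of a node of $M$ are exactly its children. Both claims follow, the first by induction on $E$. □

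**Proposition 2 (Tagging in the PSpace settings)** *In every PSpace setting, the set of satisfiable constant formulas has a tagging.*

*Proof* Fix an open type $t$. For a constant formula $E$, put $\ell=m(C)+n$ and
$$J(E,C,n)=\bigl(L_C\sqcap\Diamond^{\ell+1}E\bigr)^t .$$
For other strings, put $J=\bot$. Condition (T1) is immediate.

Let $E$ be satisfiable. Form a tree $M$ from a path $v_0,\dots,v_{\ell+1}$ whose last node is the root of a finite tree satisfying $E$. For each bit $b_j=1$ in the code of $C$, attach a leaf to $v_{j-1}$. Let $M'$ arise from $M$ by deleting all nodes of depth greater than $\ell$.

Since $\ell>m(C)$, both roots satisfy $L_C$ and hence falsify all other labels. Only the root of $M$ satisfies $\Diamond^{\ell+1}E$. Lemma 4 transfers these facts to $\mathcal I_M$ and $\mathcal I_{M'}$. The second model arises from the first by deleting elements at distance greater than $n$ from the root. So the roots agree on all $\mathcal{ALCQ}$ concepts of role depth at most $n$. This proves (T2). □

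### 4.3 The OWL settings

**Proposition 3 (Tagging in the OWL settings)** *In the OWL settings, the set $K$ of positive instances of the problem in (F4) has a tagging.*

*Proof* Let $h_1,h_2,s,q,r$ be different role names and $o$ an individual name. We first encode the torus in the manner of Tobies (2000). We temporarily use auxiliary concept names, one for each tile and one for each bit of a position on the torus. Let $\mathit{Cell}$ be a concept of polynomial length stating the following.

1. For $i=1,2$, the concept $\exists h_i.\top\sqcap({\le}1\,h_i^-)\sqcap\forall h_i.\exists s^-.\{o\}$ holds.
2. The position of each $h_i$-successor is obtained by adding 1 to coordinate $i$, modulo $2^{|x|+1}$.
3. If the position is $(0,0)$, then $\{o\}$ holds.
4. Exactly one tile holds. It matches the tiles of all $h_1$- and $h_2$-successors, and it agrees with $x$ at the first $|x|$ positions of the first row.

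Put $E_x=\{o\}\sqcap\exists s.\{o\}\sqcap\forall s.\mathit{Cell}$. A tiling gives a model of $E_x$ on the torus, with $s$ leading from the origin to every position.

Conversely, in a model of $E_x$ the $s$-successors of $o$ are closed under $h_1$ and $h_2$, and they realise every position. Suppose two of them have the same position. Follow from both the same word over $h_1,h_2$ to position $(0,0)$. Both paths end in $o$, so they coincide by ${\le}1\,h_i^-$. Each position thus occurs once, and we obtain a tiling.

Now replace the $j$-th auxiliary name ($j\ge1$) by $\exists q^j.\forall q.\bot$. Substitution preserves unsatisfiability. Here it also preserves satisfiability, as we can attach a new $q$-path of length $j$ to each instance of that name. So $E_x$ is now a concept over the fixed signature, does not contain $r$, and is satisfiable iff $x\in K$.

Read $\Diamond$ as $\exists r$, let $\ell=m(C)+2n+1$, and put
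$$J(x,C,n)=L_C\sqcap E_x\sqcap\exists r^{\ell}.\forall r.\bot .$$
Condition (T1) holds. For (T2), take a model of $E_x$ in which $r$ is empty. For each bit $b_j=1$ in the code of $C$, attach to $o$ a new $r$-path of length $j$. Attach one further new $r$-path, of length $\ell$ in the first model and $\ell+1$ in the second. New elements belong to no concept name. In both models $o$ satisfies $L_C$ and no other label. It satisfies $J(x,C,n)$ only in the first.

Consider neighbourhoods of radius $n$, with distance measured regardless of edge directions. Elements off the long path have isomorphic neighbourhoods in the two models. So do $o$ and the first $n$ new elements of that path. Every later element sees a plain path with $n$ predecessors and $k\le n$ successors. Each such $k$ occurs in both models, since $\ell\ge2n+1$. Hence the models realise the same neighbourhoods.

The truth of a concept of role depth at most $n$ without the universal role depends only on this neighbourhood. So in a concept of length at most $n$, an innermost restriction on the universal role has the same constant value in both models. Replacing such restrictions by $\top$ or $\bot$, one at a time, shows that the models agree on the concept at $o$. □

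**Proposition 4 (Canonical forms with advice)** *In the OWL settings, some set $\mathcal N$ satisfies Definition 2 with P/poly in place of polynomial time.*

*Proof* We modify the proof of Proposition 1. Given numbers $a_1,a_2,\dots$, define $x_e(C)$ and $n_e(C)$ by running $e$ on $(e,a_1,\dots,a_{|C|},C)$. Since $n_e(C')>|C'|$, the lateness of a concept of length $k$ depends only on $e,a_1,\dots,a_{k-1}$. By (F3), not being late can be verified from these data in NExpTime.

Let $V$ contain $(e,a_1,\dots,a_k,C)$ if $|C|=k$ and at least $a_k$ concepts of length $k$ other than $C$ are not late. Then $V$ is in NExpTime. Choose $e$ to reduce $V$ to the set $K$ of Proposition 3 in polynomial time.

Define $a_k$ recursively as the number of concepts of length $k$ which are not late. Then $x_e(C)\in K$ iff $C$ is late, so Lemma 1 applies. As each $a_k$ has $O(k)$ bits, the range of $f_e$ is decidable in polynomial time with quadratic advice. □

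## 5 Analysing the properties of tractable refinement operators

Theorem 2 of Lehmann and Hitzler (2010) lists five maximal property combinations. We begin with those which contain finiteness.

**Proposition 5 (Finite operators)** *In every setting, there are tractable finite operators which are, respectively, (a) p-complete, (b) weakly p-complete and non-redundant, and (c) proper and non-redundant.*

*Proof* For (a), take $\rho(C)=\{C\sqcap D\mid|D|\le|C|\}$. To reach a concept equivalent to $D\sqsubset C$, conjoin the current concept with itself until its length is at least $|D|$, and then conjoin $D$.

For (b), refine $\mathrm{pad}(w)$ to $\mathrm{pad}(w0)$ and $\mathrm{pad}(w1)$. If $w$ is the code of $C$, refine it also to $(C\sqcup\bot)\sqcap\mathrm{pad}(w)$. These steps form a tree in which no two nodes are weakly equal.

For (c), take the operator without any steps. □

**Proposition 6 (Complete and proper operators)** *In a PSpace setting, a tractable, p-complete and proper operator exists iff NP = PSpace. In the OWL settings there is none.*

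*Proof* Let $\rho$ be such an operator. If $C$ is unsatisfiable, then $\rho(C)$ is empty by properness. Otherwise $\bot\sqsubset C$, so $\rho(C)$ has a member of polynomial length. Hence satisfiability is in NP.

A tagging reduces $K$ to satisfiability through $x\mapsto J(x,\top,1)$. In the PSpace settings we obtain NP = PSpace. In the OWL settings we obtain NP = NExpTime, contrary to the nondeterministic time hierarchy theorem.

Conversely, if NP = PSpace, then strict subsumption is in NP in the PSpace settings, by Lemma 2. Let $\rho(C)$ consist of all $D\sqcap\mathrm{pad}(w)$ such that $w$ is a certificate for $D\sqsubset C$. □

**Proposition 7 (Weakly complete and proper operators)** *If an OWL setting has a tractable, weakly p-complete and proper operator, then NExpTime = coNExpTime.*

*Proof* Given $C$, list all chains from $\top$ with at least one step and size at most $p(|\top|+|C|)$. This takes exponential time. Let $R$ be the set of their last members.

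By properness, no member of $R$ is equivalent to $\top$. If $C\not\equiv\top$, some member is equivalent to $C$. Therefore
$$C\equiv\top\quad\text{iff}\quad C\oplus D\text{ is satisfiable for all }D\in R.$$
By (F3), the right-hand side can be verified in NExpTime. By Proposition 3, the left-hand side is coNExpTime-hard. □

We can now state the main result.

**Theorem 1 (Canonical forms and proper operators)** *Consider the following statements.*

1. *There is a tractable canonical form.*
2. *There is a tractable, weakly p-complete and strongly non-redundant operator.*
3. *There is a tractable, weakly p-complete and proper operator.*

*All three hold for $\mathcal{ALC}$ with any fixed TBox and for $\mathcal{ALCQ}$ with the empty TBox. In the OWL settings, each is equivalent to NExpTime = coNExpTime.*

*Proof* Given $\mathcal N$, let $\rho(\top)$ be $\mathcal N$ without its one member equivalent to $\top$, and let $\rho$ be empty elsewhere. This shows that 1 implies 2. Clearly 2 implies 3.

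If $\top$ is not large, a finite set of representatives proves 1. In the PSpace settings, 1 follows from (F1), Lemma 2 and Propositions 1 and 2.

In the OWL settings, equivalence is in coNExpTime by (F3). If NExpTime = coNExpTime, the set $K$ of Proposition 3 is coNExpTime-hard, and Proposition 1 gives 1. Proposition 7 supplies the converse. □

Theorem 1 and Propositions 5 and 6 together give the classification.

**Theorem 2 (Properties of tractable refinement operators)** *Tractable operators with the five maximal property combinations exist as follows.*

| Properties | PSpace settings | OWL settings |
|---|---|---|
| p-complete, finite | yes | yes |
| p-complete, proper | iff NP = PSpace | no |
| weakly p-complete, non-redundant, finite | yes | yes |
| weakly p-complete, non-redundant, proper | yes | iff NExpTime = coNExpTime |
| non-redundant, finite, proper | yes | yes |

*The fourth row is unchanged if strong non-redundancy is required.*

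## 6 Designing a structured proper operator

The operator of Theorem 1 reaches everything in one step. A learner would rather specialise gradually and choose each step after evaluating the previous one. We show that properness allows this too. The setting is $\mathcal{ALC}$ with any TBox for which $\top$ is large.

### 6.1 Definition of the operator

The operator accepts any proposal for the next concept. If a proposal is faulty, that step and all later ones remove a non-empty piece of the last correct concept.

Let $C_0=\top$, and fix a valid mark $(u_0,t_0)$ for it. A *history* is a sequence of concepts $C_1,\dots,C_k$ with marks $(u_i,t_i)$, which need not be valid. The last concept may be unmarked. Step $i$ is *sound* if $C_i\sqsubset C_{i-1}$ and the mark of $C_i$, if present, is valid.

By Lemma 2 and (F1), we can compute from the first $j$ entries, in polynomial time, a constant formula $E_j$ which is satisfiable iff $j$ is the first unsound step. Put
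$$Z_j=\exists u_{j-1}.(\Diamond E_j)^{t_{j-1}},\qquad S_{j,i}=\exists u_{j-1}.\bigl(\Diamond^{|E_j|+i+1}\top\bigr)^{t_{j-1}}.$$
Let $D_0=\top$ and
$$D_i=(C_1\sqcap\dots\sqcap C_i\sqcap\neg Z_1\sqcap\dots\sqcap\neg Z_i)\ \sqcup\ \bigsqcup_{j=1}^{i}(C_{j-1}\sqcap Z_j\sqcap S_{j,i}).$$

The empty history is represented by $\top$. A history with $k\ge1$ entries and binary code $w$ is represented by $D_k\sqcap\mathrm{pad}(w)$. The operator $\sigma$ refines the representative of a history to the representatives of all histories which extend it by one entry. Other concepts have no refinements.

### 6.2 Properness and completeness of the operator

**Lemma 5 (Grafting)** *Let $(u,t)$ be a valid mark for $C$, and let $M$ be a finite tree. There is a pointed model of $C$ which, for every constant formula $E$, satisfies $\exists u.(\Diamond E)^t$ iff the root of $M$ satisfies $\Diamond E$.*

*Proof* Unravel a pointed model of $C\sqcap\exists u.t$ into a tree, and cut it at depth $|u|$. Replace one $u$-successor of the root which has type $t$ by the root of $\mathcal I_M$. Replace every other node of depth $|u|$ by its type in the copy of $G$ inside $\mathcal I_M$.

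The result is a typed graph. Its root is $|u|$-bisimilar to the original point and hence satisfies $C$. Its $u$-successors are the root of $M$ and possibly some nodes of $G$. Lemma 4 gives the claim. □

**Theorem 3 (Following descending sequences)** *The operator $\sigma$ is tractable and proper. Let $\top\sqsupset C_1\sqsupset C_2\sqsupset\cdots$ be a finite or infinite sequence in which every member except a last one is large. Then $\sigma$ has successive steps $\top,C_1',C_2',\dots$ with $C_i'\equiv C_i$. Each $C_i'$ depends only on $C_1,\dots,C_i$ and has length polynomial in their total length.*

In an infinite sequence, all members are automatically large. Sequences with one step show that $\sigma$ is weakly p-complete.

*Proof* A history can be read off its representative, and the representative can be recomputed in polynomial time. So $\sigma$ is tractable.

We show that $D_i\sqsubset D_{i-1}$ for every history. If steps $1,\dots,i$ are sound, then $Z_1,\dots,Z_i$ are unsatisfiable, and $D_i\equiv C_i\sqsubset C_{i-1}\equiv D_{i-1}$.

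Otherwise let $j\le i$ be the first unsound step. Every $Z_{j'}$ with $j'\ne j$ is unsatisfiable, so
$$D_i\equiv(C_1\sqcap\dots\sqcap C_i\sqcap\neg Z_j)\sqcup(C_{j-1}\sqcap Z_j\sqcap S_{j,i}).$$
For $i=j$, this is subsumed by $C_{j-1}\equiv D_{j-1}$. For $i>j$, it is subsumed by $D_{i-1}$, because $S_{j,i}\sqsubseteq S_{j,i-1}$.

It remains to show strictness. Since $E_j$ is satisfiable, there is a finite tree of height exactly $|E_j|+i$ whose root satisfies $\Diamond E_j$. The mark of $C_{j-1}$ is valid, so Lemma 5 yields an instance of
$$C_{j-1}\sqcap Z_j\sqcap S_{j,i-1}\sqcap\neg S_{j,i}.$$
This element belongs to $D_{i-1}$ and not to $D_i$.

Finally, given a sequence as in the theorem, equip each large member with its first valid mark, which exists by Lemma 3. Leave a last member unmarked if it is not large. All steps are then sound, and the representatives of the initial segments are the required concepts $C_i'$. □

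## 7 Strengths and limitations of the described approach

*Reasoning* The constructions need a finite amount of information about the TBox, which is computed once. After that, no reasoner is called. Converting a *given* concept into canonical form remains PSpace-hard in the PSpace settings, since this would decide satisfiability.

*Practical value* We claim no speed-up for learning. Repetitions are turned into new concepts, and these still have to be evaluated. Indeed, $f(C)$ and $C$ have the same extension in every interpretation with no path longer than $|C|$. So even strong non-redundancy does not guarantee that hypotheses differ on the data.

*Branching* In our two kinds of setting, one cannot also ask to list all refinements up to length $n$ in time polynomial in $n$. Fix $x\in K$ in either tagging. The concepts $J(x,C,1)$ with $|C|\le k$ are satisfiable and pairwise disjoint, and there are $2^{\Omega(k)}$ of them. No concept strictly below $\top$ subsumes the negations of two of them. Hence every proper, weakly p-complete operator gives $\top$ at least $2^{\Omega(k)}$ refinements of length polynomial in $k$.

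*Order* The operator of Theorem 1 has unique representatives, and $\sigma$ reflects much of the subsumption order. Unique representatives are unlikely to be compatible with reflecting all of it.

**Proposition 8 (Completeness on canonical forms)** *Consider $\mathcal{ALC}$ with the empty TBox and at least two roles. Let $\rho$ be tractable. Suppose that the concepts reachable from $\top$ are pairwise non-equivalent, and that the condition of p-completeness holds for all reachable $C$. Then PSpace $\subseteq$ NP/poly.*

*Proof* Take a binary language in PSpace. Its words of length $n$ are the assignments to $X_1,\dots,X_n$ which satisfy some formula $Q_1Y_1\dots Q_kY_k\,\varphi$ of polynomial size. Following Ladner (1977), let $H_n$ be the conjunction of $Q_1r.\dots Q_kr.\varphi$ and the concepts
$$\forall r^{j-1}.(\exists r.Y_j\sqcap\exists r.\neg Y_j\sqcap B_j)\qquad(1\le j\le k).$$
Here $B_j$ says that all $r$-successors inherit the values of $X_1,\dots,X_n,Y_1,\dots,Y_{j-1}$. A word is in the language iff the conjunction of $H_n$ with its $n$ literals is satisfiable. Eliminate the auxiliary names with a second role, as in Proposition 3.

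Write $C^*$ for the unique reachable concept equivalent to $C$. It has length polynomial in $|C|$. The advice consists of $\bot^*$, $H_n^*$ and all $X_i^*$ and $(\neg X_i)^*$. A certificate for a word is a concept $D\ne\bot^*$, together with chains of polynomial size to $D$ from $H_n^*$ and from $L^*$ for each literal $L$ of the word.

Such a $D$ is reachable and different from $\bot^*$, hence satisfiable, and it is subsumed by the conjunction. Conversely, if the conjunction is satisfiable, its representative serves as $D$. □

The conclusion would collapse the polynomial hierarchy (Yap 1983).

## 8 Related work

The closest work concerns either refinement operators or normal forms.

Proposition 9 of Lehmann and Hitzler (2010) gives a weakly complete, proper and non-redundant operator. Recognising its steps requires a test for non-equivalence with $\top$, and it excludes only weakly equal repetitions. For $\mathcal{ALC}$ and $\mathcal{ALCQ}$, Theorem 1 removes the test and excludes all equivalent repetitions. Their practical operator achieves properness by a closure construction from Badea and Nienhuys-Cheng (2000). For $\mathcal{EL}$, where subsumption is tractable, Lehmann and Haase (2009) give a finite, complete and proper operator. Bounds on the length of refinement chains are studied by ten Cate et al. (2023), for operators defined through subsumption tests. Baci et al. (2026) simplify learned concepts by syntactic rules, without obtaining unique representatives.

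The normal forms of Fine (1975) represent modal formulas of a given depth uniquely, at non-elementary cost in size. The prime implicate normal form of Bienvenu (2008) has an at most doubly exponential blow-up and supports subsumption tests in polynomial time. Our form has polynomial size, and Proposition 8 explains why it should not be expected to support such tests. Blass and Gurevich (1984) and Fortnow and Grochow (2011) study the complexity of computing canonical forms of equivalence relations. Here we ask only to recognise and generate them.

Several of our tools are borrowed. Diverting duplicates to unused objects is the idea behind the repetition-free enumerations of Friedberg (1958) and Kummer (1990), and the self-application is that of Kleene's recursion theorem. Our addition is to leave the decision to divert to the semantics of the output, so that the enumerating algorithm never makes it. Coding names by paths follows Halpern (1995) and Chagrov and Rybakov (2003). Proposition 4 uses the folklore counting proof of coNExpTime $\subseteq$ NExpTime/poly. The advice argument in Proposition 8 follows the pattern of Selman and Kautz (1996).

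## 9 Conclusions and further work

The hardness of subsumption does not force a refinement operator to call a reasoner. In $\mathcal{ALC}$ with any fixed TBox, and in $\mathcal{ALCQ}$, a tractable operator can reach every equivalence class exactly once with polynomial overhead. In the logics underlying OWL, this is possible exactly if NExpTime is closed under complement.

Two questions remain open. The first concerns $\mathcal{ALCQ}$ with arbitrary TBoxes. A single functional role can make equivalence coNP-complete, and Proposition 1 then no longer applies, because the language is too easy to encode its own test for repetitions. The second is whether a tractable operator can avoid repetitions when concepts are compared only on small interpretations, which is the case that matters most for a learner.

## References

Baci, A., Kouagou, N. J., Demir, C., & Ngonga Ngomo, A.-C. (2026). Syntactic simplification of OWL class expressions. arXiv:2608.18899.

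Badea, L., & Nienhuys-Cheng, S.-H. (2000). A refinement operator for description logics. In *Proceedings of ILP 2000* (pp. 40–59). Springer.

Bienvenu, M. (2008). Prime implicate normal form for ALC concepts. In *Proceedings of AAAI 2008*.

Blass, A., & Gurevich, Y. (1984). Equivalence relations, invariants, and normal forms. *SIAM Journal on Computing*, *13*(4), 682–689.

Börger, E., Grädel, E., & Gurevich, Y. (1997). *The classical decision problem*. Springer.

Chagrov, A. V., & Rybakov, M. N. (2003). How many variables does one need to prove PSPACE-hardness of modal logics? In *Advances in modal logic* (Vol. 4, pp. 71–82).

Fine, K. (1975). Normal forms in modal logic. *Notre Dame Journal of Formal Logic*, *16*(2), 229–237.

Fortnow, L., & Grochow, J. A. (2011). Complexity classes of equivalence problems revisited. *Information and Computation*, *209*(4), 748–763.

Friedberg, R. M. (1958). Three theorems on recursive enumeration. *Journal of Symbolic Logic*, *23*(3), 309–316.

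Halpern, J. Y. (1995). The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence*, *75*(2), 361–372.

Kummer, M. (1990). An easy priority-free proof of a theorem of Friedberg. *Theoretical Computer Science*, *74*(2), 249–251.

Ladner, R. E. (1977). The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing*, *6*(3), 467–480.

Lehmann, J., & Haase, C. (2009). Ideal downward refinement in the EL description logic. In *Proceedings of ILP 2009*. Springer.

Lehmann, J., & Hitzler, P. (2010). Concept learning in description logics using refinement operators. *Machine Learning*, *78*, 203–250.

Pratt-Hartmann, I. (2005). Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information*, *14*(3), 369–395.

Selman, B., & Kautz, H. (1996). Knowledge compilation and theory approximation. *Journal of the ACM*, *43*(2), 193–224.

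ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2023). SAT-based PAC learning of description logic concepts. In *Proceedings of IJCAI 2023*. arXiv:2305.08511.

Tobies, S. (2000). The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *Journal of Artificial Intelligence Research*, *12*, 199–217.

Tobies, S. (2001). PSPACE reasoning for graded modal logics. *Journal of Logic and Computation*, *11*(1), 85–106.

Yap, C. K. (1983). Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, *26*(3), 287–300.
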